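\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\thesection}{\Roman{section}}

\title{Nonasymptotic Rates for Cooperative Learning\\ Without Mixing Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that test hypotheses together by combining Bayesian
updates with geometric averaging over time-varying directed graphs.
Nedi\'c, Olshevsky and Uribe gave an explicit nonasymptotic rate for this
rule, using geometric convergence of products of the weight matrices. We
give a short proof of their theorem, in all three of its network regimes,
that uses neither the limit of these products nor a rate of convergence to
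it. It suffices to bound from below the total weight that one agent gives
to the signals of another. For doubly stochastic weights this bound is a
telescoping sum, which improves the transient by a factor of the number of
agents and covers lazy Metropolis weights by substitution. The only outside
result needed for the rate is Hoeffding's inequality. We also show that the
confidence level in the theorem must refer to one time, agent and hypothesis,
as it does in the original proof, and we give a simultaneous version.
\end{abstract}

\section{Introduction}

How a group can reach a common conclusion through local exchanges is an old
question in statistics and control \cite{deg74,tsi84}. In social and sensor
networks, fresh observations keep arriving while the exchanges take place.
No single agent may be able to identify the best explanation of the data,
and one wants to know how long the group takes to do so.

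Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi \cite{jad12} showed that agents
can learn by mixing a local Bayesian update with an average of their
neighbors' beliefs. For geometric averages on a fixed graph, large deviation
rates were obtained in \cite{lal14} and finite-time bounds in \cite{sha14}.
Nedi\'c, Olshevsky and Uribe \cite{nou14} proved an explicit geometric rate
for time-varying directed graphs. Later papers treat conflicting models
\cite{nou17} and push-sum weights \cite{nou16}; see \cite{tutorial} for a
survey.

The proof in \cite{nou14} rests on the ergodic theory of inhomogeneous Markov
chains. It needs the convergence of backward products to rank-one limits, a
lower bound on the entries of those limits, and a geometric rate for each of
three classes of weights. These facts are imported from the consensus
literature (see \cite{no15,noot09}), except for the lazy Metropolis rate,
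whose proof is omitted. The analyses in \cite{sha14,nou17} work with the
deviation from the limit summed over time, but they also bound this sum
through a geometric mixing rate.

In this paper we replace all of that material with one inequality,
Eq.~\eqref{influence}, and prove it from the assumptions. For general weights
it follows from the classical positivity of long products. For doubly
stochastic weights, each gap between consecutive entries of a sorted row is
charged to the change in a monotone quantity that lies in $[0,1]$. The
resulting constant is linear in the number of agents, so Metropolis weights
need no separate argument. The probabilistic step keeps the outline of
\cite{nou14}, with Hoeffding's inequality in place of McDiarmid's.

The charging argument is assembled from known ideas. Monotonicity of the sum
of the $r$ largest entries is the basic fact of majorization \cite{hlp}.
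Hendrickx and Tsitsiklis \cite{ht13} and Bolouki and Malham\'e \cite{bm12} use
sorted partial sums to prove convergence of consensus dynamics. Our
Eq.~\eqref{drop} is a doubly stochastic form of \cite[Eq.~(9)]{bm12}, and the
flow in it is that of Touri and Nedi\'c \cite{tn12}. Brossard and Leuridan
\cite{bl16} use a closely related potential to show that doubly stochastic
products have finite variation. Waiting for the first link across a sorted cut
is a device from \cite{noot09}. Disagreement summed over time is studied as
local divergence in \cite{rsw98} and as $s$-energy in \cite{cha11}. What we add
is the explicit bound of Lemma~\ref{lem:doubly} and its use to remove mixing
estimates from the learning problem.

Section~\ref{model} gives the model and the results. Section~\ref{network}
proves the network inequality, and Section~\ref{rates} deduces the theorems.
Section~\ref{examples}, which is not used in the proofs, shows by examples
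how the statement must be read. Section~\ref{conclusions} concludes.

\subsubsection*{Notation}
Subscripts denote time and superscripts denote agents. Vectors are bold
columns, a prime denotes transposition, $\mathbf e_j$ is the $j$-th unit vector
and $\mathbf 1$ is the all-ones vector. We put $A_{s:t}=A_s\cdots A_t$ for
$s\ge t$, and $A_{t-1:t}=I$. The \emph{spread} of a vector is its largest entry
minus its smallest. We use the conventions $0^0=1$ and $\log 0=-\infty$.

\section{Problem Setup and Main Results}\label{model}

The model is that of \cite{nou14}. At each time $k\ge1$, agent
$i\in V=\{1,\dots,n\}$ receives a signal $S_k^i$ with distribution $f^i$ on a
finite set $\mathcal S^i$. The vectors $(S_k^1,\dots,S_k^n)$ are independent
over $k$; independence among agents is not needed. Each hypothesis $\theta$
in a set $\Theta$ of size $m$ gives agent $i$ a distribution
$l_i(\cdot|\theta)$ on $\mathcal S^i$. Starting from priors $\mu_0^i$, the agents
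update their beliefs, which are distributions on $\Theta$, by
\begin{equation}\label{update}
\mu_{k+1}^i(\theta)\ \propto\ l_i(S_{k+1}^i|\theta)
\prod_{j=1}^n\mu_k^j(\theta)^{[A_k]_{ij}}.
\end{equation}
The matrices $A_k$ are deterministic. The graph $\mathcal G_k$ has a link from
$j$ to $i$ when $[A_k]_{ij}>0$.

\begin{assumption}\label{a:graph}
Every $A_k$ is row-stochastic with positive diagonal, and its positive entries
are at least $\eta>0$. There is an integer $B\ge1$ such that the union of the
graphs $\mathcal G_k$ over each \emph{block} of times
$\{(q-1)B,\dots,qB-1\}$, $q\ge1$, is strongly connected.
\end{assumption}

Hypotheses are compared through the Kullback--Leibler divergence $D$.

\begin{assumption}\label{a:best}
Some hypothesis is a best fit for every agent:
$\Theta^*\triangleq\bigcap_{i}\argmin_{\theta}
D\big(f^i\,\|\,l_i(\cdot|\theta)\big)\ne\emptyset$.
\end{assumption}

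\begin{assumption}\label{a:prior}
Every prior is positive on $\Theta^*$, and there is $\alpha>0$ with
$l_i(s|\theta)>\alpha$ for all $i$, $s$ and $\theta$.
\end{assumption}

We suppose that $\Theta^*\ne\Theta$, and define
\[
[\boldsymbol H(\theta)]_i\triangleq D\big(f^i\,\|\,l_i(\cdot|\theta)\big)
-D\big(f^i\,\|\,l_i(\cdot|\theta^*)\big),\qquad \theta^*\in\Theta^*.
\]
This vector is nonnegative, does not depend on the choice of $\theta^*$, and is
nonzero for $\theta\notin\Theta^*$. The first result of \cite{nou14} is
consistency.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{a:graph}--\ref{a:prior}, $\mu_k^i(\theta)\to0$ almost
surely for every $i$ and every $\theta\notin\Theta^*$.
\end{theorem}

The main result is the rate. In the statement below, the last paragraph is an
addition to \cite[Theorem~2]{nou14}.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{a:graph}--\ref{a:prior} hold, let
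$\rho\in(0,1)$, and put
\begin{gather*}
\gamma_1\triangleq\max_{\theta^*\in\Theta^*,\ \theta\notin\Theta^*}
\left\{\max_j\log\frac{\mu_0^j(\theta)}{\mu_0^j(\theta^*)}
+\frac{C}{1-\lambda}\|\boldsymbol H(\theta)\|_1\right\},\\
\gamma_2\triangleq\frac\delta n\min_{\theta\notin\Theta^*}
\|\boldsymbol H(\theta)\|_1,\qquad
N(\rho)\triangleq\frac{8(\log\alpha)^2\log(1/\rho)}{\gamma_2^2}+1.
\end{gather*}
For every $k\ge N(\rho)$, $\theta\notin\Theta^*$ and $i\in V$, with probability
at least $1-\rho$,
\begin{equation}\label{bound}
\mu_k^i(\theta)\le\exp\Big(-\frac k2\gamma_2+\gamma_1\Big).
\end{equation}
The constants can be taken as follows.
\begin{enumerate}
\item[(1)] In general, $C=2$, $\lambda=(1-\eta^{nB})^{1/B}$ and
$\delta=n\eta^{nB}\ge\eta^{nB}$.
\item[(2)] For doubly stochastic $A_k$, $C=\sqrt2$,
$\lambda=\big(1-\frac{\eta}{4n^2}\big)^{1/B}$ and $\delta=1$.
\item[(3)] For undirected graphs with lazy Metropolis weights, that is,
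$[A_k]_{ij}=1/(2\max\{d_k^i,d_k^j\})$ for distinct neighbors $i,j$ of degrees
$d_k^i,d_k^j$, one has $C=\sqrt2$, $\lambda=1-\frac1{2n^2B}$ and $\delta=1$.
\end{enumerate}

Moreover, $C/(1-\lambda)$ can be replaced by the smaller numbers $1$,
$nB/\eta$ and $2n^2B$, respectively. With probability at least $1-\rho$,
Eq.~\eqref{bound} holds simultaneously for all $i$, all $\theta\notin\Theta^*$
and all $k\ge N(\rho')$, where
\[
\rho'\triangleq\frac{(1-e^{-\kappa})\rho}{nm},\qquad
\kappa\triangleq\frac{\gamma_2^2}{8(\log\alpha)^2}.
\]
\end{theorem}

Three points in the wording of \cite{nou14} need comment. First, the
probability is written there ahead of the quantifiers over $k$, $\theta$ and
$i$, while the proof treats one triple $(k,\theta,i)$. We have stated what that
proof addresses. Section~\ref{examples} shows that, with threshold $N(\rho)$,
the claim is false if even one of the three quantifiers is moved inside the
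probability. Second, the relation $\delta\ge1/\eta^{nB}$ printed in case~(1) is a
misprint for $\delta\ge\eta^{nB}$, as in \cite[Lemma~2]{nou14}. Third, case~(3) is
written there as $\lambda=1-1/\mathcal O(n^2)$, and we have made the constant
and its dependence on $B$ explicit.

The bound \eqref{bound} falls below one at time $2\gamma_1/\gamma_2$. For uniform
priors and comparable values of $\|\boldsymbol H(\theta)\|_1$, the smaller
constant in case~(2) reduces this time from order $n^3B/\eta$ to order
$n^2B/\eta$.

\section{Cumulative Influence in the Network}\label{network}

At time $k$, agent $i$ gives weight $[A_{k-1:t}]_{ij}$ to the signal that agent
$j$ received at time $t$. All we need from the network is that these weights
add up linearly:
\begin{equation}\label{influence}
\sum_{t=1}^k[A_{k-1:t}]_{ij}\ \ge\ \frac{k\delta}{n}-T
\qquad\text{for all } i,j\in V \text{ and } k\ge1.
\end{equation}
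The first lemma is the standard positivity argument (see \cite{tsi84}).

\begin{lemma}\label{lem:general}
Under Assumption~\ref{a:graph}, Eq.~\eqref{influence} holds with
$\delta=n\eta^{nB}$ and $T=1$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$ some row has two positive entries, so
$\eta\le1/2$. Follow the support of $A_{s:t}\mathbf e_j$ as $s$ increases. It
never shrinks, because the diagonals are positive. Until it equals $V$ it grows
in every block, because some link of the block leaves it. Any $nB$ consecutive
times contain $n-1$ blocks, so all entries of $A_{t+nB-1:t}\mathbf e_j$ are
positive. Being sums of products of $nB$ weights, they are at least
$\eta^{nB}$, and further row-stochastic factors on the left preserve this bound.
The sum in Eq.~\eqref{influence} is therefore at least
$(k-nB)\eta^{nB}\ge k\eta^{nB}-1$.
\end{proof}

\begin{lemma}\label{lem:doubly}
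If Assumption~\ref{a:graph} holds and every $A_k$ is doubly stochastic, then
Eq.~\eqref{influence} holds with $\delta=1$ and $T=nB/\eta$.
\end{lemma}

\begin{proof}
Fix $i$ and $k$. For $0\le t\le k$ let $\mathbf p_t'$ be row $i$ of $A_{k-1:t}$,
and let $\Delta_t$ be its spread. These are probability vectors, so
$p_t^j\ge1/n-\Delta_t$, and it suffices to show that
$\sum_{t=1}^k\Delta_t\le nB/\eta$. Since $\mathbf p_t'=\mathbf p_{t+1}'A_t$, each
entry of $\mathbf p_t$ is an average of entries of $\mathbf p_{t+1}$. In
particular $\Delta_t\le\Delta_{t+1}\le1$.

Fix $1\le r<n$. Let $R_t$ be the set of positions of the $r$ largest entries
of $\mathbf p_t$, with ties broken arbitrarily. Let $F_t\in[0,1]$ be the sum of
these entries, and let $g_t\ge0$ be the gap between the $r$-th and $(r+1)$-th
largest entries. For a given $t<k$, the numbers
$w^v=\sum_{u\in R_t}[A_t]_{vu}$ lie in $[0,1]$ and add up to $r$, so
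\begin{equation}\label{flow}
c_t\triangleq\sum_{v\notin R_{t+1}}w^v=\sum_{v\in R_{t+1}}(1-w^v).
\end{equation}
As $F_t=\sum_v p_{t+1}^vw^v$, we get
\begin{equation}\label{drop}
F_{t+1}-F_t=\sum_{v\in R_{t+1}}p_{t+1}^v(1-w^v)
-\sum_{v\notin R_{t+1}}p_{t+1}^vw^v\ \ge\ c_t\,g_{t+1}\ \ge\ 0.
\end{equation}

The number $c_t$ is a sum of entries of $A_t$, so either $c_t\ge\eta$ or
$c_t=0$. Suppose that $c_t=0$. The positive diagonal forces $R_t=R_{t+1}$, and
the two sums in Eq.~\eqref{flow} show that no link of $\mathcal G_t$ leaves or
enters this set. The averaging then takes place separately inside and outside
the set, so $g_t\ge g_{t+1}$.

By connectivity, $c_t$ cannot vanish throughout a block. For $1\le q\le k/B$,
take the last $t$ in $\{(q-1)B,\dots,qB-1\}$ with $c_t\ge\eta$. Then
$g_{t+1}\ge g_{qB}$, and Eq.~\eqref{drop} gives
\[
F_{qB}-F_{(q-1)B}\ \ge\ \eta\,g_{qB}.
\]
Summing over $q$ yields $\sum_q g_{qB}\le1/\eta$. The $n-1$ gaps of a vector add
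up to its spread, so summing over $r$ yields
$\sum_q\Delta_{qB}\le(n-1)/\eta$. Finally, round each $t\in\{1,\dots,k\}$ up to a
multiple of $B$. Fewer than $B$ values of $t$ are sent beyond $k$, and hence
\[
\sum_{t=1}^k\Delta_t\le B+B\sum_q\Delta_{qB}\le\frac{nB}{\eta}.\qedhere
\]
\end{proof}

\section{Non-Asymptotic Rate and Consistency}\label{rates}

We use the following form of Hoeffding's inequality.

\begin{theorem}[{\cite[Theorem 2]{hoe63}}]\label{thm:hoeffding}
If $X_1,\dots,X_k$ are independent and take values in $[-a,a]$, then
$\mathbb P\big(\sum_{t}(X_t-\mathbb EX_t)\ge\epsilon\big)
\le\exp\big(-\epsilon^2/(2ka^2)\big)$ for all $\epsilon>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In each of the three cases, Eq.~\eqref{influence} holds with the stated
$\delta$ and some $T\le C/(1-\lambda)$:
\begin{enumerate}
\item[(1)] Lemma~\ref{lem:general} gives $T=1$.
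\item[(2)] Lemma~\ref{lem:doubly} gives $T=nB/\eta$. Here
$1-\lambda\le-\log\lambda\le\eta/(2n^2B)$, because $-\log(1-x)\le2x$ on
$[0,1/2]$.
\item[(3)] The matrices are symmetric, with diagonal entries at least $1/2$
and positive entries at least $1/(2n)$. Lemma~\ref{lem:doubly} with
$\eta=1/(2n)$ gives $T=2n^2B$.
\end{enumerate}
It is thus enough to prove the theorem with $T$ in place of $C/(1-\lambda)$ in
$\gamma_1$.

Fix $i$, $k$, $\theta\notin\Theta^*$ and $\theta^*\in\Theta^*$. Beliefs in
$\theta^*$ stay positive. Dividing Eq.~\eqref{update} for $\theta$ by the same
equation for $\theta^*$ and iterating, we obtain
\[
\mu_k^i(\theta)\le\frac{\mu_k^i(\theta)}{\mu_k^i(\theta^*)}
=\prod_{j=1}^n\left(\frac{\mu_0^j(\theta)}{\mu_0^j(\theta^*)}\right)^{[A_{k-1:0}]_{ij}}
\exp\Big(\sum_{t=1}^kX_t\Big),\qquad
X_t\triangleq\sum_{j=1}^n[A_{k-1:t}]_{ij}
\log\frac{l_j(S_t^j|\theta)}{l_j(S_t^j|\theta^*)}.
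\]
Since rows sum to one, the product over $j$ is at most the largest prior ratio,
and $|X_t|\le\log(1/\alpha)$. The $j$-th logarithm in $X_t$ has mean
$-[\boldsymbol H(\theta)]_j\le0$, so Eq.~\eqref{influence} gives
\[
\sum_{t=1}^k\mathbb EX_t\le-\Big(\frac{k\delta}n-T\Big)\|\boldsymbol H(\theta)\|_1
\le-k\gamma_2+T\|\boldsymbol H(\theta)\|_1.
\]
Therefore
$\mu_k^i(\theta)\le\exp\big(\gamma_1-k\gamma_2+\sum_t(X_t-\mathbb EX_t)\big)$.
The $X_t$ are independent, and Theorem~\ref{thm:hoeffding} with
$\epsilon=k\gamma_2/2$ shows that
\begin{equation}\label{tail}
\mathbb P\big(\text{Eq.~\eqref{bound} fails}\big)\le e^{-\kappa k}.
\end{equation}
This is at most $\rho$ for $k\ge N(\rho)$. The sum of Eq.~\eqref{tail} over $i$,
$\theta$ and $k\ge N(\rho')$ is at most $nm\rho'/(1-e^{-\kappa})=\rho$, which
proves the simultaneous statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
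By the simultaneous statement, the beliefs outside $\Theta^*$ tend to zero with
probability at least $1-\rho$, for every $\rho\in(0,1)$.
\end{proof}

Only one $\theta^*$ was used. As noted in \cite{nou14}, it therefore suffices
that all priors be positive at a common $\theta^*\in\Theta^*$, with the maximum in
$\gamma_1$ restricted to such hypotheses.

\section{Examples}\label{examples}

The first two examples show that, with threshold $N(\rho)$, Eq.~\eqref{bound}
cannot be asserted simultaneously over hypotheses, over agents, or over times.

\begin{example}[Hypotheses]
Let $n=1$, and fix any $\rho$, $C$, $\lambda<1$ and $\delta>0$. For a large integer
$K$ put $b=\log(4K)$. Let the signal be uniform on $\{1,\dots,2K\}$, inside the
alphabet $\{0,\dots,2K\}$. The hypotheses are $\theta^*$ and one $\theta_U$ for
each $K$-element set $U\subset\{1,\dots,2K\}$, and the prior is uniform. For
$s\ge1$ let
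\[
l(s|\theta^*)=e^{-2b},\qquad
l(s|\theta_U)=\begin{cases}e^{-b},&s\in U,\\ e^{-5b},&s\notin U.\end{cases}
\]
The symbol $0$ takes the remaining mass, which is at least $1/2$. Then
$\boldsymbol H(\theta_U)=b$ and we may take $\alpha=e^{-6b}$, so $N(\rho)$ does not
depend on $K$.

Some $U$ contains the first $K$ signals, and $\theta_U$ then has a larger belief
than $\theta^*$. The largest belief at time $K$ thus lies outside $\Theta^*$, and
it is at least $1/m\ge4^{-K}$. The right side of Eq.~\eqref{bound} equals
$(4K)^{-K\delta/2+C/(1-\lambda)}$, which is smaller for large $K$. So at a time
$K\ge N(\rho)$, the probability that Eq.~\eqref{bound} holds for all
$\theta\notin\Theta^*$ is zero.
\end{example}

\begin{example}[Agents and times]
Take $n$ large, index the agents modulo $n$, and let $[A_k]_{ii}=n^{-3}$ and
$[A_k]_{i,i-1}=1-n^{-3}$. This is case~(2), with $B=1$ and $\eta=n^{-4}$. Let all
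signals be independent, with values $\pm1$ and mean $-n^{-8}$. Take two
hypotheses, with $l_i(s|\theta)\propto e^{s/2}$,
$l_i(s|\theta^*)\propto e^{-s/2}$ and
$\mu_0^i(\theta)/\mu_0^i(\theta^*)=e^{-2n}$. Then $\gamma_2=n^{-8}$ and
$\gamma_1=-2n+\mathcal O(1/n)$, and we may take $\alpha=1/4$. Choose
$\rho=e^{-\kappa}$, so that $N(\rho)=2$ and $1-\rho$ has order $n^{-16}$.

The log-likelihood ratio of a signal is the signal itself. For
$1\le t\le k\le n$ we have $[A_{k-1:t}]_{i,i-k+t}\ge1-n^{-2}$, and the belief ratio
at time $k$ is at most $e^{-n}$. Hence
\[
\log\mu_k^i(\theta)=-2n+W_k^i+\mathcal O(1/n),\qquad
W_k^i\triangleq\sum_{t=1}^kS_t^{\,i-k+t}.
\]
Since $W_k^i$ is an integer, Eq.~\eqref{bound} forces $W_k^i\le0$. This event
has probability at most $3/4+\mathcal O(n^{-7})\le4/5$. Sums $W_k^i$ with
distinct values of $i-k$ modulo $n$ use disjoint sets of signals, so they are
independent. Thus Eq.~\eqref{bound} holds for all agents at time $2$ with
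probability at most $(4/5)^n$. It holds for one given agent at all times
$2,\dots,n$ with probability at most $(4/5)^{n-1}$. Both are less than $1-\rho$
for large $n$.
\end{example}

The last example concerns values of $\delta$ that depend on the matrix sequence.

\begin{example}[The constant $\delta$]
In \cite[Lemma~2]{nou14}, $\delta$ is taken to be the infimum of the column sums
of the products $A_{k:0}$. This value cannot be used in general. Let $n=m=2$, let
both rows of $A_0$ be $(1/2,1/2)$, and let both rows of every later matrix be
$(0.9,0.1)$. The infimum is $1$. If the priors are uniform and
$\boldsymbol H(\theta)=(0,h)'$, the law of large numbers gives
$k^{-1}\log\mu_k^i(\theta)\to-h/10$, whereas $\gamma_2/2$ would be $h/4$.

The infimum $\delta_*$ of the column sums of \emph{all} products $A_{s:t}$ can be
used in case~(1). Indeed, let $n\ge2$ and $\beta=\eta^{nB}\le1/2$. By the proof of
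Lemma~\ref{lem:general}, a product of $nB$ consecutive matrices is
$\beta\mathbf 1\mathbf 1'$ plus a nonnegative matrix with row sums $1-n\beta$, so
it multiplies spreads by at most $1-n\beta$. Each column of $A_{k-1:t}$ therefore
has spread at most $(1-n\beta)^{\lfloor(k-t)/(nB)\rfloor}$, and its mean is at
least $\delta_*/n$. Summing over $t$ gives Eq.~\eqref{influence} with
$\delta=\delta_*$ and $T=B/\beta$. Finally $T\le2/(1-\lambda)$, because
$1-\lambda\le-\log\lambda\le2\beta/B$.
\end{example}

\section{Conclusions and Future Work}\label{conclusions}

The nonasymptotic rate of \cite{nou14} follows from Hoeffding's inequality and a
lower bound on cumulative influence. That bound has a direct proof, which
treats doubly stochastic and Metropolis weights together and gives a shorter
transient than the geometric estimates it replaces.

The proof of Lemma~\ref{lem:doubly} controls cumulative influence from above as
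well as from below, so it is also available for the conflicting models of
\cite{nou17}. It would be interesting to find a similar telescoping argument
for push-sum weights \cite{nou16}, and to determine the smallest threshold at
which the simultaneous bound holds.

\end{document}
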